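\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\def\BC{\mathcal{B}}
\def\PC{\mathcal{P}}
\def\EC{\mathcal{E}}
\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\ep{\epsilon}
\def\pa{\partial}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sub-modular rainbow options under backward induction:
three colors, four colors and complete loss of structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine all interval markets in which the hedging operator preserves the
sub-modularity of convex payoffs, settling a question raised by Kolokoltsov. For three
stocks sub-modularity always survives on the grid of attainable prices, so an explicit
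one-step formula can be iterated. For four or more stocks it can be lost in one step in
every market outside two known linear regimes. The limiting nonlinear Black-Scholes
equation has the same threshold. For many stocks the loss can be total. If the market is
close enough to a centered one and the number of stocks is large in terms of the maturity
$N$, the price of a convex sub-modular option at a time $m\le N/2-1$ can be any function of
the node, up to a sum of one-stock terms. For $m\ge N/2$ this is impossible.
\end{abstract}

\section{Introduction}

The aim of this paper is to find out how far sub-modularity can simplify the
game-theoretic pricing of rainbow options. In the interval model with $J$ stocks,
Kolokoltsov \cite{Ko11} expresses hedge prices through the iterates of a Bellman operator
$\BC$. On convex payoffs this operator is a maximum over all extreme risk neutral laws. Many
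standard payoffs are sub-modular, and for them some of the laws can be discarded: one law
remains for $J=2$, and at most three for $J=3$. To use such a reduction for more than one
period, one must know that $\BC f$ inherits the sub-modularity of $f$. Section 7 of
\cite{Ko11} ends by doubting this for $J=3$, and leaves open whether the three-color
formulas can be iterated.

The answer depends on the distinction between sub-modularity on the whole orthant and
sub-modularity on the grid of attainable prices. Backward induction needs only the second.
Let $p_j$ be the risk neutral probability of an upward move of stock $j$, and let
$s=p_1+\cdots+p_J$. For convex payoffs we obtain the following classification.
\begin{center}
\begin{tabular}{l|c|c}
market & on the orthant & on the grid\\ \hline
$s\le 1$ or $s\ge J-1$ (known) & preserved & preserved\\
$J=3$, $1<s<2$ & can be lost & preserved\\
$J\ge 4$, $1<s<J-1$ & can be lost & can be lost
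\end{tabular}
\end{center}
Thus the doubt in \cite{Ko11} is justified, and yet the three-color reduction is valid for
every maturity. With four stocks the corresponding reduction can give a wrong price in two
periods. With seven stocks even the ordinary call on the maximum can lose sub-modularity.
In continuous time, sub-modularity on the whole orthant is preserved exactly when $J\le 3$.

One could still hope that some weaker property survives and keeps the list of relevant laws
short. Our main example, Theorem \ref{thuniv}, rules this out in general. Take an option
with maturity $N$ on sufficiently many stocks, with all $p_j$ sufficiently close to $1/2$.
At any given time $m\le N/2-1$, its prices at all $(m+1)^J$ nodes can be prescribed at will,
up to one-stock terms, by a convex sub-modular payoff. At times $m\ge N/2$ they cannot, so
the threshold is exact for even $N$. In such markets every extreme law is the unique worst
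case for some sub-modular option. This includes the comonotone law, which is the
\emph{best} case for all sub-modular options.

This last example has limitations. It needs thousands of stocks, it gives no estimate for
the admissible distance of $p_j$ from $1/2$, and it leaves the case $N=2m+1$ undecided. The
classification above has no such restrictions.

The paper is arranged as follows. Section \ref{secgrid} recalls the model and moves the
problem to a lattice. Section \ref{secthree} treats three colors, and Section \ref{secloss}
completes the table. Section \ref{secmax} deals with the call on the maximum and Section
\ref{seccont} with continuous time. Section \ref{secmany} contains the construction for many
colors.

Let us describe the earlier work. The two-color and three-color formulas come from
Kolokoltsov \cite{Ko98} and Hucki and Kolokoltsov \cite{HuKo}. Matsuda and Takemura
\cite{MaTa} connect the problem with the Lov\'asz extension. They prove that backward
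induction preserves super-modularity for all $J$ and sub-modularity for $J=2$. K\k{e}dra,
Libman and Steblovskaya \cite{KLS21}, \cite{KLS23} obtain multi-period formulas for
super-modular claims, including path dependent ones. In these multi-period results a single
law is optimal at every node. The same happens in the first line of our table, where the
optimal law is that of mutually exclusive events, see Dhaene and Denuit \cite{DhDe}. We are
concerned with the remaining markets, where the optimal law varies from node to node. A
single step with a sub-modular payoff is known to be NP-hard when $J$ is part of the input
\cite{CCPV}, \cite{AlBo}, but this says nothing about the shape of the iterates.

Several of our tools are borrowed. The optimal laws for three colors are those of Madow's
systematic sampling \cite{Mad}. The example for four colors uses the V\'amos polymatroid,
the standard violator of Ingleton's inequality \cite{Ing}. Proposition \ref{propthin} is a
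variant of known results on extending partially defined functions to sub-modular ones
\cite{SeVo}, \cite{BhKu}. The idea of making vectors incomparable by recording their weights
in other coordinates goes back to Berger's codes \cite{Ber}.

{\bf Notations.} The symbol $\circ$ stands for the coordinate-wise product. Powers of
vectors and inequalities between vectors are also coordinate-wise. For $y\ge 0$ we put
$|y|=\sum_j y_j$. We write $e_j$ for the basis vectors, $\1_I=\sum_{j\in I}e_j$,
$\1=(1,\dots,1)$, $\Delta_jF(x)=F(x+e_j)-F(x)$ and $Q_t=\{0,\dots,t\}^J$. The sup-norm is
$\|\cdot\|$.

\section{Hedge prices on the grid}
\label{secgrid}

In each period the bank account is multiplied by $\rho$, and Nature multiplies the price of
stock $j$ by a number $\xi_j\in[d_j,u_j]$, where $0<d_j<\rho<u_j$. By \cite[Theorem
2.1]{Ko11}, the hedge price of a payoff $f$ with $n$ periods to go is $\rho^{-n}\BC^nf$,
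where
\[
(\BC f)(z)=\min_{\gamma\in\R^J}\max_{\xi}\,[f(\xi\circ z)-(\gamma,\xi\circ z-\rho z)],
\qquad z\in(0,\infty)^J .
\]
Put
\[
p_j=\frac{\rho-d_j}{u_j-d_j}\in(0,1),\qquad q_j=\frac{u_j}{d_j},\qquad s=|p|.
\]
The market is {\it centered} if all $p_j=1/2$. Let $\PC(p)$ be the polytope of {\it risk
neutral laws}, that is, laws of a vector $\eta\in\{0,1\}^J$ with $\E\eta=p$. For convex $f$,
\begin{equation}
\label{eqB}
(\BC f)(z)=\max_{P\in\PC(p)}\E_Pf(z\circ d\circ q^{\eta}),
\end{equation}
see \cite[Theorems 4.2 and 6.1]{Ko11}. Indeed, by convexity only the vertices of the box of
jumps matter, and then \eqref{eqB} is linear programming duality. The formula shows that
$\BC f$ is again convex.

In logarithmic coordinates \eqref{eqB} becomes the operator
\[
TF(x)=T_pF(x)=\max_{P\in\PC(p)}\E_PF(x+\eta).
\]
Namely, if $F(x)=f(z\circ d\circ q^x)$, $x\in\R^J$, then $\BC f(z\circ q^x)=TF(x)$. We call
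$x+\{0,1\}^J$ the {\it cell} of $x$. Given initial prices $S_0$, the {\it nodes} at time $t$
are $S_t(x)=S_0\circ d^t\circ q^x$, $x\in Q_t$. If $F(x)=f(S_N(x))$ on $Q_N$, then
$\BC^nf(S_{N-n}(x))=T^nF(x)$ on $Q_{N-n}$.

The {\it mixed difference} of a function over a rectangle parallel to two coordinate axes is
the sum of its values at the lowest and highest corners minus the sum at the other two. A
function on a product of subsets of $\R$ is {\it sub-modular} if all its mixed differences
are non-positive. This is equivalent to $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$, see
\cite{Top}. On a lattice box it is enough to check that $\Delta_i\Delta_jF\le0$ for
$i\ne j$. We call a payoff $f$ {\it grid sub-modular} if $x\mapsto f(z\circ q^x)$ is
sub-modular on $\Z^J$ for every $z$.

The following facts will be used throughout.

(a) Call $L(x)=\sum_jL_j(x_j)$ {\it separable}. The mixed differences of $L$ vanish, and
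$\E_PL(x+\eta)$ does not depend on $P\in\PC(p)$. So adding $L$ to $F$ changes $TF$ by a
separable function and does not affect the optimal laws.

(b) The reflection $\tilde F(x)=F(-x)$ preserves sub-modularity, and
$T_{\1-p}\tilde F(x)=T_pF(-x-\1)$. It replaces $s$ by $J-s$.

(c) Indicators of orthants $\{x\ge a\}$ and $\{x\le a\}$ have non-negative mixed differences.

Let us call a payoff {\it regular} if it is smooth, positive, increasing, convex and
sub-modular on $(0,\infty)^J$. Together with (a), the next statement turns any finite example
for $T$ into an example for $\BC$ with a regular payoff.

\begin{prop}
\label{propreal}
Let $F$ be sub-modular on a finite set $A=A_1\times\cdots\times A_J\subset(0,\infty)^J$.
There is a regular payoff $f$ such that $f-F$ is separable on $A$.
\end{prop}

\begin{proof}
For $\phi$ defined on $\{a_0<\cdots<a_k\}$ consider the interpolation
\[
\phi(a_0)+\sum_{l=1}^k(\phi(a_l)-\phi(a_{l-1}))\chi_l(z),
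\]
where $\chi_l$ is smooth and non-decreasing, vanishes for $z\le a_{l-1}$ and equals one for
$z\ge a_l$. Its values are convex combinations of the values of $\phi$, and its derivative is
a non-negative combination of the increments of $\phi$. Interpolating $F$ in each variable
gives a smooth extension $f_0$ with $\pa_i\pa_jf_0\le0$ for $i\ne j$. It is bounded together
with its first and second derivatives. Take $f=f_0+M\sum_j(1+z_j)^2$ with $M$ large.
\end{proof}

\section{Three colors}
\label{secthree}

For $y\in[0,1]^J$ and $U$ uniform on $[0,1)$, the {\it systematic law} with mean $y$ is the
law of
\[
\eta_j=\lfloor U+y_1+\cdots+y_j\rfloor-\lfloor U+y_1+\cdots+y_{j-1}\rfloor,
\qquad j=1,\dots,J.
\]
It belongs to $\PC(y)$. Each sum of consecutive $\eta_j$ takes only the values obtained by
rounding its mean up or down. For $J=3$, let $P_k$ be the systematic law with mean $p$ for an
ordering of the stocks with $k$ in the middle.

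\begin{prop}
\label{propcube}
Let $F$ be sub-modular on $\{0,1\}^3$. Label the coordinates so that $\Delta_1\Delta_3F(0)$
is the largest of the three numbers $\Delta_i\Delta_jF(0)$, $i<j$. Then for $y\in[0,1]^3$ the
maximum of $\E_PF$ over $\PC(y)$ is attained at the systematic law and equals
\begin{equation}
\label{eqPhi}
\Phi(y)=\ell(y)-a(y_1+y_2-1)^+-b(y_2+y_3-1)^+-\alpha(|y|-1)^+-\beta(|y|-2)^+ .
\end{equation}
Here $\ell(y)=F(0)+\sum_jy_j\Delta_jF(0)$, and the coefficients
\[
\begin{aligned}
a&=\Delta_1\Delta_3F(0)-\Delta_1\Delta_2F(0), &\quad \alpha&=-\Delta_1\Delta_3F(0),\\
b&=\Delta_1\Delta_3F(0)-\Delta_2\Delta_3F(0), &\quad \beta&=-\Delta_1\Delta_3F(e_2)
\end{aligned}
\]
are non-negative. The function $\Phi$ is sub-modular on $[0,1]^3$.
\end{prop}

\begin{proof}
The functions $F$ and $\Phi$ have the same values at $0,e_1,e_2,e_3$, the same three mixed
differences at $0$, and the same $\Delta_1\Delta_3$ at $e_2$. Hence they agree at all eight
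vertices. The signs of the coefficients follow from sub-modularity and the labeling. So
$\Phi$ is concave, and $\E_PF=\E_P\Phi\le\Phi(y)$ for $P\in\PC(y)$.

Under the systematic law each of $\eta_1+\eta_2$, $\eta_2+\eta_3$ and $|\eta|$ stays between
two consecutive integers. The corresponding terms of \eqref{eqPhi} are affine there, which
gives equality. Finally, a concave function of a sum of coordinates is sub-modular.
\end{proof}

\begin{theorem}
\label{ththree}
Let $J=3$, and let $f$ be convex and grid sub-modular. Then in every market all $\BC^nf$ are
convex and grid sub-modular, and
\[
(\BC^{n+1}f)(z)=\max_{k=1,2,3}\E_{P_k}(\BC^nf)(z\circ d\circ q^{\eta}).
\]
This value is $\Phi(p)$ from \eqref{eqPhi}, computed for
$F(\eta)=(\BC^nf)(z\circ d\circ q^\eta)$.
\end{theorem}

\begin{proof}
Let $F$ be sub-modular on $\Z^3$. Define $\hat F$ on $\R^3$ by $\hat F(x+y)=T_yF(x)$ for
$x\in\Z^3$ and $y\in[0,1]^3$. This is consistent on common faces of unit cubes, because a law
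whose mean lies on a face is supported on that face. By Proposition \ref{propcube}, $\hat F$
is sub-modular on each closed unit cube.

The integer planes cut any coordinate rectangle into rectangles lying in single cubes, and
mixed differences add up under this subdivision. So $\hat F$ is sub-modular on $\R^3$, and
$T_pF=\hat F(\cdot+p)$ is sub-modular on $\Z^3$. Induction on $n$ and Proposition
\ref{propcube} finish the proof.
\end{proof}

\begin{remark}
The hedge is explicit too. If $v$ is a super-gradient at $p$ of the concave function
\eqref{eqPhi}, then $F(\eta)\le\Phi(p)+(v,\eta-p)$ at all vertices. Hence
$\gamma_j=v_j/(z_j(u_j-d_j))$ is optimal.
\end{remark}

\section{Markets in which sub-modularity is lost}
\label{secloss}

Suppose first that $s\le1$. A sub-modular $F$ satisfies
$F(x+\eta)\le F(x)+\sum_j\eta_j\Delta_jF(x)$, with equality for $|\eta|\le1$. So the law with
masses $p_j$ at $e_j$ and $1-s$ at $0$ is optimal in every cell. Then $TF$ is a fixed average
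of translates of $F$, and both kinds of sub-modularity are preserved. Reflection gives the
same for $s\ge J-1$. These two regimes cover all markets with $J\le2$. We now show that
nothing can be added to them and to Theorem \ref{ththree}.

\begin{theorem}
\label{thloss}
Consider any market with $1<s<J-1$.

(i) If $J=3$, there is a regular payoff $f$ such that $\BC f$ is not sub-modular.

(ii) If $J\ge4$, there is a regular payoff $f$ such that $\BC f$ is not grid sub-modular.
\end{theorem}

\begin{proof}
By Proposition \ref{propreal} it is enough to construct examples for $T$.

(i) After a reflection we may assume that $\min_jp_j+\max_jp_j\le1$. Let $p_2$ be the
smallest coordinate, so that $p_1+p_2\le1$ and $p_2+p_3\le1$. Let $-F$ be the sum of the
indicators of
\[
A=\{x\ge(\tfrac12,1,1)\},\qquad B=\{x\le(\tfrac12,1,0)\},\qquad C=\{x\ge(1,1,0)\}.
\]
Then $F\le0$, and $F$ is sub-modular by (c). We estimate $TF$ at the four points of
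$\{0,\frac12\}^2\times\{0\}$.

At $x=(0,\frac12,0)$ we have $TF\le0$. At $x=(\frac12,0,0)$, every vertex $x+\eta$ with
$\eta_2=1$ lies in $A\cup B\cup C$, so $TF\le-p_2$.

At $x=(\frac12,\frac12,0)$, the vertex $x+\eta$ lies in $A$, $B$, $C$ exactly when
$\eta_2=\eta_3=1$, $\eta=0$, $\eta_1=\eta_2=1$, respectively. The law $P_2$ avoids all three
events, so $TF=0$.

At $x=0$, the law $P_1$ avoids $\eta_1=\eta_2=1$, and hence $A$ and $C$. It gives $B$ the
probability $\P(\eta_1+\eta_3=0)=(1-p_1-p_3)^+$. The mixed difference of $TF$ is therefore at
least
\[
p_2-(1-p_1-p_3)^+=\min(p_2,s-1)>0 .
\]

(ii) An example for a subset of the stocks is also an example for the whole market. As long
as $2<s<J-2$, remove one stock; this keeps the conditions $J\ge4$ and $1<s<J-1$. After a
reflection, if needed, we arrive at $1<s\le2$.

Next, partition the stocks into four sets $I_1,\dots,I_4$ with
$\bar p_a=\sum_{j\in I_a}p_j\in(0,1)$. To do so, start from singletons and merge the two
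lightest sets as long as there are at least five; their total weight is at most $4/5$. Let
$I_3,I_4$ be the two lightest of the final sets, so that $\bar p_3+\bar p_4\le1$.

The V\'amos function on $\{0,1\}^4$ is
\[
V(0)=0,\qquad V(e_3+e_4)=4,\qquad V(\zeta)=\min(1+|\zeta|,4)\ \text{ otherwise}.
\]
It is non-decreasing. Its mixed differences at points with $|\zeta|=0,1,2$ are at most
$0+4-2-2$, $2+4-3-3$ and $4+4-4-4$, respectively, so it is sub-modular. For
$x\in\Z^J$, $x\ge0$, put
\[
F(x)=V(\zeta(x)),\qquad \zeta_a(x)=\min\Big(1,\sum_{j\in I_a}x_j\Big).
\]
For $j\in I_a$, the increment $\Delta_jF(x)$ equals $\Delta_aV(\zeta(x))\ge0$ if
$\zeta_a(x)=0$, and vanishes otherwise. It is thus non-increasing in $x$, and $F$ is
sub-modular. Every law in $\PC(\bar p)$ is the law of $\zeta(\eta)$ under some law in
$\PC(p)$: when $\zeta_a=1$, move up one stock $j\in I_a$, chosen with probability
$p_j/\bar p_a$.

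For small $\ep>0$, the vector $y=(\bar p-\ep(e_3+e_4))/(1-\ep)$ lies in $[0,1]^4$ and has
$1\le|y|\le2$. Mix the systematic law with mean $y$ with an atom of mass $\ep$ at $e_3+e_4$.
The resulting law belongs to $\PC(\bar p)$ and has $|\zeta|\in\{1,2\}$. Hence
\[
TF(0)\ge1+s+\ep .
\]
Take $i\in I_1$ and $j\in I_2$. Since $V(\zeta)\le1+|\zeta|$ whenever $\zeta_1=1$ or
$\zeta_2=1$,
\[
TF(e_i)\le2+s-\bar p_1,\qquad TF(e_j)\le2+s-\bar p_2 .
\]
A law under which $\zeta_3+\zeta_4\le1$ gives
\[
TF(e_i+e_j)\ge3+\bar p_3+\bar p_4 .
\]
These four estimates yield $\Delta_i\Delta_jTF(0)\ge\ep>0$.
\end{proof}

Let us see what this means for calculations. Call a law {\it reduced} if it has no two atoms
$\eta\le\eta'$ that differ in two or more coordinates. For a sub-modular function on a cell,
some reduced law is optimal. Indeed, if such atoms differ in coordinate $j$, moving equal
masses from them to $\eta+e_j$ and $\eta'-e_j$ preserves the mean, does not decrease $\E F$,
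and decreases $\E|\eta|^2$. So an optimal law with the least $\E|\eta|^2$ is reduced. This
exchange is the principle behind the reductions in \cite[Section 7]{Ko11}. By Theorem
\ref{ththree} it can be applied in all periods if $J=3$.

\begin{corollary}
Let $J\ge4$ and $1<s<1+\min_jp_j$, for example $J=4$ and all $p_j=0.3$. There is a regular
payoff with maturity two for which no reduced law is optimal in the first period. Backward
induction over reduced laws then gives strictly less than the hedge price.
\end{corollary}

\begin{proof}
Take $F,i,j$ from the proof of Theorem \ref{thloss}(ii); no removal or reflection is needed.
Since $s>1$, every risk neutral law has an atom with $|\eta|\ge2$. A reduced law therefore
has no atom at $0$, and so $\P(|\eta|\ge2)\le s-1<\min(p_i,p_j)$. Consequently $e_i$ and
$e_j$ are atoms. Moving small equal masses from them to $0$ and $e_i+e_j$ strictly increases
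the expectation of $TF$. The last assertion follows because the reduced laws form a compact
set.
\end{proof}

\section{Calls on the maximum}
\label{secmax}

The payoffs above were designed for the purpose. The loss also occurs for one of the standard
contracts.

\begin{prop}
Let $J=7$, $p=\frac1{15}(3,3,8,8,5,5,5)$ and $f(z)=(\max_jz_j-K)^+$ with $K>0$. Then
$\BC^2f$ is not grid sub-modular.
\end{prop}

\begin{proof}
Choose $c$ with $K<c\le K\min_jq_j$. For $I\subset\{1,2\}$ put $I^*=I\cup\{3,\dots,7\}$. Let
$z^I_j=c/u_j^2$ for $j\in I^*$, and $z^I_j=c/(u_j^2q_j)$ otherwise. The four points $z^I$ form
a square of the grid. Starting from $z^I$, stock $j$ ends above $K$ only if $j\in I^*$ and it
moves up twice, and then it ends at $c$.

The largest probability of a union of events with given probabilities is the minimum of one
and their sum. Applying this in the second period, we get
\[
\BC^2f(z^I)=\frac{c-K}{15}\max_P\E_P\min(15,W_I),\qquad W_I=\sum_{j\in I^*}15p_j\eta_j .
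\]
Now $\min(15,W_I)=W_I-(W_I-15)^+$, and $\E_PW_I$ is independent of $P$ and has zero mixed
difference in $I$. With $w(I)=\min_P\E_P(W_I-15)^+$, it remains to prove that
\begin{equation}
\label{eqw}
w(\{1\})+w(\{2\})>w(\emptyset)+w(\{1,2\}).
\end{equation}

Let $a$ be uniform on $\{3,4\}$ and $b$ uniform on $\{5,6,7\}$. Choose the set of rising
stocks in $I^*$ with the following probabilities.
\[
\begin{array}{c|cccc}
 & \{3,4\} & \{5,6,7\} & \{a,b\} & \{1,2,a\}\\ \hline
I=\emptyset & 2/15 & 1/15 & 12/15 & 0\\
I=\{1,2\} & 5/15 & 4/15 & 3/15 & 3/15
\end{array}
\]
Both laws have the required marginals. The values of $W_I$ in the four columns are
$16,15,13,14$. Hence $w(\emptyset)\le2/15$ and $w(\{1,2\})\le5/15$.

For a lower bound put $R=\eta_1+2\eta_3+2\eta_4+\eta_5+\eta_6+\eta_7$, so that
\[
W_{\{1\}}=4R-\eta_1+\eta_5+\eta_6+\eta_7 .
\]
We claim that $(W_{\{1\}}-15)^+\ge R-3$. This is trivial for $R\le3$, and for $R\ge5$ it
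follows from $W_{\{1\}}\ge4R-1$. If $R=4$, then $\eta_1+\eta_5+\eta_6+\eta_7$ is even, whence
$W_{\{1\}}\ge16$. Thus $w(\{1\})\ge\E R-3=5/15$. The same holds for $w(\{2\})$, and
\eqref{eqw} follows.
\end{proof}

\section{Continuous time}
\label{seccont}

Take $u_j=1+\sigma_j\sqrt\tau$, $d_j=1-\sigma_j\sqrt\tau$ and $\rho=1+r\tau$, with
$\sigma_j>0$. As $\tau\to0$, all $p_j\to1/2$. The nonlinear Black-Scholes equation of
\cite[Section 12]{Ko11}, written in the time $t$ to maturity, is then
\begin{equation}
\label{eqBS}
\frac{\pa v}{\pa t}=\max_{\ep\in\{\pm1\}^J}L_\ep v,\qquad
L_\ep v=-rv+r(z,\nabla v)+\frac12\sum_{i,j}\ep_i\ep_j\sigma_i\sigma_jz_iz_j\,\pa_i\pa_jv .
\end{equation}
Here the maximum over centered laws has become a maximum over sign vectors, because a
quadratic form is even. For continuous $f$ of polynomial growth, we understand the solution
with initial value $f$ to be the value function
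\[
V_tf(z)=e^{-rt}\sup\E f(Z(t)),\qquad
Z_j(t)=z_j\exp\Big((r-\tfrac12\sigma_j^2)t+\sigma_j\int_0^t\ep_j\,dW\Big).
\]
In this formula $W$ is a scalar Brownian motion, and the supremum is over progressively
measurable controls $\ep$ with values in $\{\pm1\}^J$.

We use two standard facts. Let $g$ be bounded and uniformly continuous on $\R^J$, and let
$\EC\subset\{\pm1\}^J$ be non-empty. First, the function
\[
U^{\EC}_tg(x)=\sup\E g\Big(x+\int_0^t\ep\,dW\Big),
\]
with the supremum over $\EC$-valued controls, is the unique bounded continuous viscosity
solution of $\pa_tv=\frac12\max_{\ep\in\EC}(D^2v\,\ep,\ep)$ with $v(0)=g$ \cite{FlSo}.
Second, consider a compact family of mean zero laws on $\{\pm1\}^J$ such that
$\max\E(A\ep,\ep)=\max_{\ep\in\EC}(A\ep,\ep)$ for all symmetric matrices $A$. Then the $n$th
iterate of the operator $g\mapsto\max\E g(\cdot+\sqrt{t/n}\,\ep)$ converges locally uniformly
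to $U^\EC_tg$. This is the convergence theorem for monotone schemes \cite{BaSo}; see also the
central limit theorem in \cite{Peng}.

\begin{theorem}
\label{thcont}
(i) If $J\le3$ and $f$ is continuous, sub-modular and of polynomial growth, then $V_tf$ is
sub-modular for all $t$. For $J=3$ the controls can be restricted to
$\EC_0=\{(-1,1,1),(1,-1,1),(1,1,-1)\}$.

(ii) If $J\ge4$, then for the convex sub-modular payoff
\[
f(z)=(z_3-z_4)^2+\sum_{i=1}^2\sum_{j=3}^4(z_i-z_j)^2
\]
the function $V_tf$ is not sub-modular for any sufficiently small $t>0$.
\end{theorem}

\begin{proof}
(i) It is enough to take $J=3$. Write $U_t$ for the value with unrestricted controls. Then
$V_tf(z)=e^{-rt}U_tg(x)$, where
\[
g(x)=f(e^{\sigma_1x_1},e^{\sigma_2x_2},e^{\sigma_3x_3}),\qquad
\sigma_jx_j=\log z_j+(r-\sigma_j^2/2)t .
\]
Increasing changes of single variables preserve sub-modularity. So we must show that $U_tg$
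is sub-modular and equals $U_t^{\EC_0}g$.

Suppose first that $g$ is bounded and uniformly continuous. Put $h=\sqrt{t/n}$, and let $g_n$
be the $n$th iterate of the scheme that uses all mean zero laws. Up to scaling and a shift,
this scheme is $T_{\1/2}$. By the proof of Theorem \ref{ththree}, $g_n$ is sub-modular on
each coset of $2h\Z^3$, and it is unchanged if only $P_1,P_2,P_3$ are used. Under these three
laws $2\eta-\1$ is uniform on $\{\ep,-\ep\}$ with $\ep\in\EC_0$. Hence
$U_tg=\lim g_n=U_t^{\EC_0}g$. Every rectangle is a limit of rectangles with sides in $2h\Z$,
so the limit is sub-modular.

In general, let $g^R$ be the composition of $g$ with the projection onto $[-R,R]^3$. It is
sub-modular, bounded and uniformly continuous. The difference $g-g^R$ vanishes on this cube
and has an exponential bound independent of $R$. Under every control, each
$\int_0^t\ep_j\,dW$ is normal with variance $t$. Therefore the expectations of $g^R$ converge
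to those of $g$ uniformly over the controls, and both conclusions pass to the limit.

(ii) Each $L_\ep f$ is a quadratic polynomial, and $Z(t)\to z$ in $L^2$ as $t\to0$,
uniformly over the controls. By It\^o's formula,
\[
V_tf(z)=f(z)+t\max_\ep L_\ep f(z)+o(t).
\]
Put $y_j=\sigma_jz_j$ and fix $y_3=y_4=1$. Then
\[
L_\ep f=rf+2y_1^2+2y_2^2+6-2\ep_3\ep_4-2(\ep_1y_1+\ep_2y_2)(\ep_3+\ep_4),
\]
and so
\[
\max_\ep L_\ep f=rf+2y_1^2+2y_2^2+8+4(y_1+y_2-1)^+ .
\]
Since $\pa_1\pa_2f=0$, the mixed difference of $V_tf$ over the rectangle
$y_1,y_2\in\{1/4,3/4\}$ equals $2t+o(t)$.
\end{proof}

\section{Many colors: arbitrary prices from sub-modular payoffs}
\label{secmany}

Let us now ask which functions can appear as the price of a sub-modular option at an
intermediate time. Fix $m,n\ge1$ and let the maturity be $N=m+n$. We work up to separable
functions, which by (a) have no influence on the optimal laws. For $n\ge m+2$, let $\kappa$ be
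the probability of getting at least $n+m$ heads in $2n-2$ tosses of a fair coin. Note that
$\kappa\ge4^{1-n}$.

\begin{theorem}
\label{thuniv}
(i) Let $N\ge2m+2$ and $J\ge21n^2/\kappa$. There is $\delta=\delta(J,m,n)>0$ with the
following property. In every market with $\max_j|p_j-1/2|<\delta$, for all initial prices and
every function $G$ on $Q_m$, there is a regular payoff $f$ such that
\[
(\BC^nf)(S_m(x))-G(x)
\]
is separable on $Q_m$.

(ii) Let $N\le2m$. In every market and for every convex sub-modular $f$, the function
$G(x)=(\BC^nf)(S_m(x))$ satisfies
\[
G(0)+G(n\1)\le G(n\1_I)+G(n\1-n\1_I),\qquad I\subset\{1,\dots,J\}.
\]
Hence the conclusion of (i) fails for every $J\ge2$.
\end{theorem}

\begin{remark}
The condition on $J$ holds whenever $J\ge21N^24^N$. If in addition $m\le\sqrt N$, the central
limit theorem bounds $\kappa$ below by an absolute constant, and a constant multiple of $N^2$
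stocks suffices.
\end{remark}

The proof of (i) has three parts. First we identify sets on which sub-modularity imposes no
restriction. Then we describe strategies of Nature that can be made optimal while the prices
are prescribed arbitrarily. Finally we find a strategy of this kind that ends in such a set.

Call $Y\subset Q_N$ {\it thin} if any two points $y\le\tilde y$ of $Y$ differ in at most one
coordinate.

\begin{prop}
\label{propthin}
If $Y$ is thin, then for every function $H$ on $Q_N$ there is a sub-modular $F\le H$ with
$F=H$ on $Y$.
\end{prop}

\begin{proof}
Consider a unit square in $Q_N$ with lowest corner $x$ and highest corner $x+e_i+e_j$. Since
$Y$ is thin, it misses one of the orthants $\{y\le x\}$ and $\{y\ge x+e_i+e_j\}$. The
indicator of that orthant has mixed difference one on this square, and non-negative mixed
differences on all others. Let $\Psi$ be the sum of these indicators over all unit squares.
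Then $\Psi\ge0$, $\Psi=0$ on $Y$, and $\Delta_i\Delta_j\Psi\ge1$ for $i\ne j$. Take
$F=H-M\Psi$ with $M\ge4\|H\|$.
\end{proof}

In the next two propositions the market is centered. The last stock plays a special role. We
write $x=(x',x_J)$ and $\theta(x)=(-1)^{x_J}$. A {\it rule} is a map
$\ep:\Z^{J-1}\to\{\pm1\}^{J-1}$ such that, in some ordering of $1,\dots,J-1$, each $\ep_j$
depends only on the coordinates that precede $j$. The {\it successors} of $x$ under a rule are
the two points $y$ given by
\begin{equation}
\label{eqsucc}
y_J\in\{x_J,x_J+1\},\qquad y'=x'+\tfrac12\big(\1+\theta(y)\ep(x')\big).
\end{equation}
They are opposite vertices of the cell of $x$, so the uniform law on them is risk neutral.

\begin{prop}
\label{proprule}
For every rule and every function $G$ on $Q_t$, there is a function $H$ on $Q_{t+1}$ such
that $T_{\1/2}H=G$, and at each $x\in Q_t$ the uniform law on the successors is optimal.
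\end{prop}

\begin{proof}
We may assume that the ordering is $1,\dots,J-1$. For $y\in Q_{t+1}$ define
$D(y)\in\Z^{J-1}$ recursively by
\[
D_j(y)=y_j-\tfrac12\big(1+\theta(y)\,\ep_j(D_1(y),\dots,D_{j-1}(y))\big).
\]
A vertex $y$ of the cell of $x$ is a successor of $x$ if and only if $D(y)=x'$.

We first construct a penalty for the other vertices. Put
\[
h_j(y)=\theta(y)\,\ep_j(D(y))\,y_j-\tfrac12,\qquad
h=\sum_{j=1}^{J-1}\lambda^jh_j,\qquad \lambda=\frac1{4t+3}.
\]
Fix $x\in Q_t$ and a vertex $y=x+\eta$, and let
\[
k_j=h_j(y)-\theta(y)\,\ep_j(x')\,(x_j+\tfrac12).
\]
We always have $k_j\le2t+1$. If $D_i(y)=x_i$ for all $i<j$, then
\[
k_j=\theta(y)\,\ep_j(x')\,(\eta_j-\tfrac12)-\tfrac12,
\]
which is $0$ if $D_j(y)=x_j$, and $-1$ otherwise. So all $k_j$ vanish at a successor. At any
other vertex, let $i$ be the first index with $D_i(y)\ne x_i$. Then
\[
\sum_j\lambda^jk_j\le-\lambda^i+(2t+1)\frac{\lambda^{i+1}}{1-\lambda}=-\frac{\lambda^i}2<0 .
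\]
Thus, with $b(x)=\sum_j\lambda^j\ep_j(x')(x_j+\frac12)$, we have on the cell of $x$
\begin{equation}
\label{eqpen}
h(y)\le b(x)\theta(y),\quad\text{with equality exactly at the successors.}
\end{equation}

Next we insert the values of $G$. For $(x',i)\in Q_t$ define
\[
\phi(x',0)=0,\qquad \phi(x',i+1)=2G(x',i)-\phi(x',i),
\]
and let $\phi=0$ for all other $x'$. Put $H_0(y)=\phi(D(y),y_J)$. The values of $H_0$ at the
two successors of $x$ have mean $G(x)$. Since $\theta$ has opposite signs at these points,
the values are $G(x)+c(x)\theta(y)$ for some number $c(x)$.

Let $H=H_0+Mh$. By \eqref{eqpen}, for large $M$ and all $x\in Q_t$,
\[
H(y)\le G(x)+(c(x)+Mb(x))\,\theta(y)
\]
on the cell of $x$, with equality at the successors. Every law in $\PC(\1/2)$ has
$\E\theta(x+\eta)=0$, which proves the claim.
\end{proof}

\begin{prop}
\label{propcode}
Let $n\ge m+2$ and $J\ge21n^2/\kappa$. There is a sequence of $n$ rules such that the set
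$Y\subset Q_N$ of the end points of all paths that start in $Q_m$ and follow these rules is
thin.
\end{prop}

\begin{proof}
Let $k=\lfloor(J-1)/(2n)\rfloor$. Then $k\ge10n/\kappa$ and $2nk\le J-1\le4nk$. Split the
stocks $1,\dots,J-1$ into $2nk$ blocks of size one or two, denoted by $B^+_{a,l}$ and
$B^-_{a,l}$, where $1\le a\le n$ and $1\le l\le k$. The blocks with a given $a$ form {\it
group} $a$. Group indices are read modulo $n$. Define the {\it level} of group $a$ by
\[
\ell_a(x)=\sum_{B\text{ in group }a}\frac2{\#B}\sum_{j\in B}x_j .
\]
On $Q_m$ it takes values in $\{0,1,\dots,4km\}$.

In our rules $\ep_j$ will be constant on blocks and opposite on $B^+_{a,l}$ and $B^-_{a,l}$.
By \eqref{eqsucc}, exactly one block of each pair then moves up, and each level grows by $2k$
at every step. So before step $t$, the initial level of group $a$ can be read from the current
position $x$ as $\ell_a(x)-2k(t-1)$.

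Given signs $c_l(t,\ell)$, $\ell\in\Z$, define the rule for step $t=1,\dots,n$ as follows.
For $j\in B^\pm_{a,l}$,
\[
\ep_j(x')=
\begin{cases}
\pm1, & a=t,\\
\pm c_l\big(t,\ \ell_{a-1}(x)-2k(t-1)\big), & a\ne t.
\end{cases}
\]
This is a rule for the ordering of the groups $t,t+1,\dots,t-1$. In words, each group records
the initial level of the preceding group during all steps but one.

Choose the signs independently and uniformly at random. Fix a group $a$, two different levels
$\ell,\tilde\ell\in\{0,\dots,4km\}$, and two sequences
$(\theta_t),(\tilde\theta_t)\in\{\pm1\}^n$. These data determine the moves of group $a$ along
any two paths on which group $a-1$ has initial levels $\ell,\tilde\ell$ and $\theta$ takes the
values $\theta_t,\tilde\theta_t$ after step $t$.

Look at the block $B^{\theta_a}_{a,l}$. At step $a$ it moves up on the first path. At a step
$t\ne a$ it moves up on the first path exactly when $\theta_a\theta_tc_l(t,\ell)=1$, and it
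stays put on the second exactly when $\theta_a\tilde\theta_tc_l(t,\tilde\ell)=-1$. These
$2n-2$ events are independent and have probability $1/2$ each. With probability $\kappa$ at
least $n+m$ of them occur. In that case the block makes at least $m+1$ more upward moves on
the first path than on the second.

Different $l$ use independent signs. So the probability that, for some choice of the data, no
$l$ has this property is at most
\[
n4^n(4km+1)^2e^{-\kappa k}\le25n^34^{3n-2}(\kappa k)^2e^{-\kappa k}
\le157\,n^5(64e^{-10})^n<1 .
\]
Here we used $4km+1\le5kn$, $\kappa\ge4^{1-n}$, $\kappa k\ge10n$ and $n\ge3$. Fix signs for
which a suitable $l$ always exists.

Suppose now that two paths start in $Q_m$ and end at $y\le\tilde y$. Their initial coordinates
differ by at most $m$. If their initial levels differed in some group $a-1$, we would
therefore have $y_j>\tilde y_j$ for some $j$ in group $a$. So all their initial levels agree,
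and hence so do their final levels. The weights in the levels are positive and
$y\le\tilde y$. It follows that $y'=\tilde y'$, which shows that $Y$ is thin.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thuniv}]
(i) By Proposition \ref{propreal} and (a), it suffices to find a sub-modular $F$ on $Q_N$
with $T_p^nF=G$.

Let first $p=\1/2$, and take the rules and the set $Y$ from Proposition \ref{propcode}.
Applying Proposition \ref{proprule} to these rules in turn gives a function $H$ on $Q_N$ with
\[
T^nH(x)=G(x)=\E H(y(x)),\qquad x\in Q_m .
\]
Here $y(x)\in Y$ is the end point of the path from $x$ that picks each successor with
probability $1/2$. Let $F$ be given by Proposition \ref{propthin}. Then
\[
G(x)=\E F(y(x))\le T^nF(x)\le T^nH(x)=G(x),
\]
as required.

To pass to nearby markets, restrict $G$ to the ball $\|G\|\le1$. The constants $M$ in
Propositions \ref{propthin} and \ref{proprule} can be chosen uniformly on bounded sets of
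functions. With these constants fixed, our construction is an affine map $G\mapsto F_G$ from
the ball to sub-modular functions, and $T^n_{\1/2}F_G=G$.

The value $T_pF(x)$ is non-expansive in $F$, and continuous and piecewise linear in $p$. So
$T_p^nF_G$ is jointly continuous in $(p,G)$. By compactness there is $\delta>0$ such that
$\|T_p^nF_G-G\|\le1/2$ on the ball whenever $\max_j|p_j-1/2|<\delta$. For such $p$ and any
$G^*$ with $\|G^*\|\le1/2$, the continuous map
\[
G\mapsto G^*+G-T_p^nF_G
\]
takes the ball to itself. By Brouwer's theorem it has a fixed point $G$, and then
$T_p^nF_G=G^*$. Positive homogeneity of $T_p$ removes the restriction on $\|G^*\|$.

(ii) Here $n\le m$, so the four points lie in $Q_m$. Let $F(x)=f(S_N(x))$. By backward
induction, $T^nF(x)$ is the maximum of $\E F(X_n)$ over processes that start at $x$ and have
increments in $\{0,1\}^J$ with conditional mean $p$, in an arbitrary filtration.

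Take independent optimal processes $X$ from $0$ and $\tilde X$ from $n\1$. Then
$X_n\le n\1\le\tilde X_n$. Exchange their coordinates in $I$. This gives two processes from
$n\1_I$ and $n\1-n\1_I$, both admissible in the joint filtration. The coordinate-wise minimum
and maximum of their end points are $X_n$ and $\tilde X_n$. Sub-modularity of $F$ now yields
the inequality.

Separable functions satisfy it with equality, while $x_1x_2$ violates it for $I=\{1\}$. So
$x_1x_2$ cannot be obtained up to a separable function.
\end{proof}

The {\it comonotone} law is the law of the indicators $\eta_j$ of the events $\{U\le p_j\}$,
with a single uniform $U$. Used in every period, it minimizes the expectation of every
sub-modular payoff over risk neutral processes on the grid \cite[Theorem 3.2, applied to
$-f$]{MaTa}. It would seem the safest law to discard when computing the upper price.

\begin{corollary}
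(i) Let $J\ge3024$ and $\max_j|p_j-1/2|<\delta(J,1,3)$. Then every extreme point of $\PC(p)$
is the unique optimal law in the first period for some regular payoff with maturity four.

(ii) Under the assumptions of Theorem \ref{thuniv}(i), there is a regular payoff with
maturity $N$ for which the comonotone law is the unique optimal law at all nodes of the times
$0,\dots,m-1$.
\end{corollary}

\begin{proof}
(i) For $m=1$ and $n=3$ we have $\kappa=1/16$ and $21n^2/\kappa=3024$. A vertex of the
polytope $\PC(p)$ is the unique maximizer of some linear functional $P\mapsto\E_PG$, where $G$
is a function on $Q_1$. Apply the theorem to this $G$.

(ii) Apply the theorem to $G(x)=\sum_{i<j}x_ix_j$. The expectation $\E_PG(x+\eta)$ depends on
$P$ only through the added term $\sum_{i<j}\E_P\eta_i\eta_j$. This term is maximal exactly
when the events $\{\eta_j=1\}$ are nested, that is, for the comonotone law. Since $TG-G$ is
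affine, the same holds at all earlier times.
\end{proof}

So in these markets, no law can be removed from the list of extreme laws in \cite[Theorem
6.1]{Ko11} on the sole ground that the final payoff is sub-modular.

\end{document}
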